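# Bounding the Consistency Horizon of Symmetry-Based EKFs under Worst-Case Sensor Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Brossard, Barrau and Bonnabel proved that an Extended Kalman Filter (EKF) whose error is compatible with the symmetries of the system gains no information along the unobservable directions. This is a property of the linearized model. We determine how long it can protect the actual estimate when the sensor errors are arbitrary but stay within one standard deviation, of order $\sigma$.

We consider a team of robots in a bounded region, at least one of them parked, whose relative sensors leave only the global frame unobservable. Consistency means that every pose error stays within a fixed multiple of its reported standard deviation, the multiple being independent of the initial uncertainty on the global frame. As $\sigma\to0$, the invariant EKF for the team is consistent for $N$ steps whenever $\log N=O(1/\sigma)$. No fixed smooth choice of error, retraction and covariance reset does better. Choices that preserve each generator of the symmetry can be made to drift by order $\sigma^2\log n$ in $n$ steps, because rotations and translations do not commute. All other choices fail within $O(\sigma^{-2})$ steps, including some that satisfy the original compatibility assumption.

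## 1 Introduction

A vehicle that carries only relative sensors cannot observe the global frame. The standard EKF nevertheless acquires information about it and becomes overconfident [2, 3]. Brossard, Barrau and Bonnabel [1] gave a general remedy. Let $\phi$ be the action of the symmetry group, $\eta$ the error on which the EKF is built, and

$$M(x)=\tfrac{\partial}{\partial\alpha}\big|_{Id}\,\eta(\phi_\alpha(x),x).$$

If the image of $M(x)$ does not depend on $x$ ([1, Assumption 1]), the linearized model keeps the unobservable directions, and its information along them never increases. They conclude that inconsistency is a matter of choosing the right error.

This paper asks how far the choice of the error can go. We test the filter against sensor errors that are small but need not be white, such as slowly varying biases. The linear Kalman filter for a translating team passes this test for all time. For rigid motions we prove that **the best horizon over all errors is $\exp(\Theta(1/\sigma))$, and that the error of [1] attains it**.

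The obstruction comes from compatibility itself, which confines the Kalman corrections to a complement of the unobservable subspace. In the linear case this constraint is integrable: when the relative estimate returns to its initial value, so does the frame. For rigid motions it is generically not. Small loops of the relative estimate then displace the whole team, as in parallel parking.

### 1.1 Earlier Work on SLAM and Multi-Robot Localization

The invariant EKF for Simultaneous Localization And Mapping (SLAM) was analyzed in [4]. Its insensitivity to uncertainty added on the global frame was proved in [5], and motivates our definition of consistency. State independence of the unobservable subspace has since been shown, under regularity conditions, to be necessary as well as sufficient for preserving that subspace [6, 7]. Multi-robot filters with this property appear in [8, 9]. A covariance reset after each update is advocated in [10]. These results concern the linearized model and give no horizon for the nonlinear error. The stability theorem of [11] does concern that error, but assumes observability and no noise.

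Several of our tools are borrowed. The closest phenomenon we know of is the non-repeatability of pseudoinverse control for redundant manipulators [12], which Shamir and Yomdin explained by Lie brackets [13]. It is also the mechanism of the falling cat [14]. Steering by sinusoids is from [15], and the two-stage form of the Kalman filter is Friedland's [16]. To our knowledge, the lower bound over all errors and the matching upper bound are new.

### 1.2 Paper's Organization

Section 2 proves the drift for general invariant systems at rest. Section 3 determines the optimal horizon for multi-robot localization. Section 4 gives an example in which the estimate can be steered to any frame.

## 2 General Theory

Consider a smooth system on a manifold $\mathcal X$,

$$x_n=f(x_{n-1},u_n,w_n),\qquad y_n=h(x_n)+v_n .$$

A Lie group $G$, with Lie algebra $\mathfrak g\simeq\mathbb R^d$, acts on the left through $\phi$. As in [1], $f$ is equivariant and $h$ is invariant. The generator associated with $\xi\in\mathfrak g$ is $X_\xi(x)=\frac{d}{ds}\phi_{\exp(s\xi)}(x)|_{s=0}$.

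**Definition 1.** A state $x$ is *regular* if $\xi\mapsto X_\xi(x)$ is injective and its image is $\operatorname{Ker}Dh(x)$.

Regular states form an open invariant set, on which symmetry is the only source of unobservability.

Covariances are written in units of $\sigma^2$: the filter is tuned with $\sigma^2Q$ and $\sigma^2R$, where $R\succ0$, and reports $\sigma^2P_n$. We write $\|v\|_R^2=v^TR^{-1}v$. Sensor errors are *admissible* if $\|w_n\|_Q\le\sigma$ and $\|v_n\|_R\le\sigma$ for all $n$. The letters $c,C$ denote positive constants independent of $\sigma$ and $n$.

### 2.1 EKF Based on a Retraction and a Transport

**Definition 2.** A *design* is a pair of smooth maps, defined for small $e\in T_x\mathcal X$:

1. a retraction $\psi(x,e)\in\mathcal X$, with $\psi(x,0)=x$ and $\partial_e\psi(x,0)=I$;
2. a linear transport $T(x,e):T_x\mathcal X\to T_{\psi(x,e)}\mathcal X$, with $T(x,0)=I$.

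These maps depend on nothing other than $(x,e)$.

> **Algorithm 1: EKF based on a design.** The Jacobians $F=\partial_xf$, $F_w=\partial_wf$ and $H=Dh$ are evaluated at the current estimate.
>
> *Propagation.* $\hat x_n^-=f(\hat x_{n-1},u_n,0)$ and $P_n^-=FP_{n-1}F^T+F_wQF_w^T$.
>
> *Update.* $\nu_n=y_n-h(\hat x_n^-)$, $\;(P_n^+)^{-1}=(P_n^-)^{-1}+H^TR^{-1}H$, and $e_n=P_n^+H^TR^{-1}\nu_n$.
>
> *Correction.* $\hat x_n=\psi(\hat x_n^-,e_n)$ and $P_n=TP_n^+T^T$, with $T=T(\hat x_n^-,e_n)$.

Given an error $\eta$, let $A(\hat x)=\partial_x\eta(x,\hat x)|_{x=\hat x}$. The EKF of [1] stores $APA^T$ and leaves it unchanged at the correction. It is therefore Algorithm 1 with $T=A(\hat x_n)^{-1}A(\hat x_n^-)$. This covers the standard EKF and the state-dependent transformations of [6, 7]. A general $T$ also covers the reset of [10].

### 2.2 Compatibility Assumptions

**Definition 3.** A design is *strongly compatible* if, at every regular $x$ and for every $\xi$,

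$$T(x,e)X_\xi(x)=X_\xi(\psi(x,e))+O(|e|^2).$$

Since $M(x)\xi=A(x)X_\xi(x)$, an error is strongly compatible exactly when the matrix $M$ itself is locally constant on the regular states. The navigation error of [1] has this property, by the proof of [1, Proposition 3].

**Assumption A.** There are $\xi,\xi'\in\mathfrak g$ with $[\xi,\xi']\notin\operatorname{span}(\xi,\xi')$.

It holds for $SE(2)$ and $SE(3)$: take a rotation and a translation orthogonal to its axis.

Call a smooth frame *adapted* if it splits tangent vectors as $e=(e^g,e^z)$ with $X_\xi=(\xi,0)$. At regular states we then have $H=(0\;\;H_z)$ with $H_z$ injective.

**Proposition 1.** *In an adapted frame, let $J^\pm=(P^\pm)^{-1}$ and $L=-(J^-_{gg})^{-1}J^-_{gz}$. At a regular estimate, every correction satisfies*

$$e^g=Le^z. \tag{1}$$

*Conversely, every solution of (1) is produced by an innovation with $|\nu|\le C\|J^+\|\,|e|$, where $C$ is uniform on compact sets of regular states.*

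*Proof.* The update changes only the $zz$ block of $J$, and $J^+e=(0,H_z^TR^{-1}\nu)$. The first block row is (1). The second can be solved for $\nu$, since $H_z^TR^{-1}$ is onto. ∎

### 2.3 Main Drift Result

**Theorem 1.** *Let Assumption A hold, let $\dim\mathcal X\ge d+2$, and let the design be strongly compatible. Suppose the system is at rest at a regular state $x^\star$, with $f=\mathrm{id}$ and no process noise, and that $\hat x_0=x^\star$. For almost every $P_0\succ0$ and all small $\sigma$, there are admissible measurement errors such that*

$$\operatorname{dist}(\hat x_n,x^\star)\ge c\,\sigma^2\log n-C\sigma,\qquad \|P_n\|\le C,\qquad\text{for }1\le n\le e^{c/\sigma^2}.$$

Here dist is any fixed Riemannian distance. The estimate thus reaches a distance independent of $\sigma$, while the reported standard deviation remains $O(\sigma)$.

*Proof.* **Coordinates.** Near $x^\star$ write $x=\phi_\gamma(\iota(z))$, where $\iota$ parametrizes a slice transverse to the orbit and $\iota(0)=x^\star$. The frame $(e^g,e^z)=(\dot\gamma\gamma^{-1},\dot z)$ is adapted, and $h$ depends only on $z$. Strong compatibility gives

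$$T(x,e)^{-1}=I+\begin{pmatrix}0&\Gamma_{gz}[e]\\0&\Gamma_{zz}[e]\end{pmatrix}+O(|e|^2),$$

where $\Gamma$ is linear in $e$ and smooth in $x$. Take $e=(Ls,s)$. Expanding the first block row of $T^{-T}J^+T^{-1}$ shows that one filter step changes $J_{gg}$ and $L$ by

$$\Delta J_{gg}=O(\|J^+\||e|^2),\qquad \Delta L=\beta[s]+O(\|J^+\||e|^2), \tag{2}$$

where $\beta[s]=L\,\Gamma_{zz}[(Ls,s)]-\Gamma_{gz}[(Ls,s)]$. Define a bilinear map, depending smoothly on $(x,L)$, by

$$B(s,z)=\tfrac12[Ls,Lz]-\beta[s]z .$$

Let $\zeta_1,\zeta_2$ be the first two basis vectors of the $z$ space. At $x^\star$, put $\Omega(L)=B(\zeta_2,\zeta_1)-B(\zeta_1,\zeta_2)$.

**The polynomial $\Omega$ is not zero.** Take $\xi,\xi'$ from Assumption A, and a linear form $\ell$ with $\ell\xi=\ell\xi'=0$ and $\ell[\xi,\xi']=1$. Let $L\zeta_1=t\xi'$ and $L\zeta_2=t\xi$, and let $L$ vanish on the other basis vectors. Then $\ell L=0$, so $\ell\beta$ is affine in $t$. Hence $\ell\,\Omega(L)=t^2+O(1+|t|)$.

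The map $P_0\mapsto L_0$ is analytic and onto. Therefore $\Omega(L_0)\ne0$ for almost every $P_0$. Fix such a $P_0$.

**Choice of the errors.** Let $0<r\le\delta$ be small, and set

$$t_n=\log(n+1),\qquad \bar z_n=r\big((\cos t_n-1)\zeta_1+\sin t_n\,\zeta_2\big),\qquad s_n=\bar z_n-\bar z_{n-1}.$$

Then $|s_n|\le r/n$. Using Proposition 1, impose $e_n=(L_{n-1}s_n,s_n)$.

Consider $n$ with $r^2t_n\le\delta$. Assume inductively that, before time $n$, the quantities $\gamma,z,L,J_{gg}$ stay in a fixed small compact neighborhood of their initial values. The constants below do not depend on $r$ or $\delta$. For $j\le n$ we have $|e_j|\le Cr/j$, and so

$$z_j=\bar z_j+O(r^2),\qquad \|J_j\|\le(1+Cr/j)(\|J_{j-1}\|+C).$$

For $Cr\le\frac12$, the second inequality gives $\|J_j\|\le C'(j+1)$ by induction. Thus $\nu_j=O(r)$, and $v_j=\nu_j+h(\hat x_{j-1})-h(x^\star)=O(r)$. The errors are admissible for $r=c_0\sigma$ with $c_0$ small.

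The remainders in (2) are $O(r^2/j)$, and $\beta_j-\beta_{j-1}=O(r/j)$. Summing $\beta_{j-1}[\bar z_j-\bar z_{j-1}]$ by parts, we find that $L$ and $J_{gg}$ have moved by $O(r+r^2t_n)$ at time $n$.

**Motion of the frame.** Put $U_j=\exp(-L_j\bar z_j)\gamma_j$. Then

$$U_jU_{j-1}^{-1}=\exp(-L_j\bar z_j)\,\exp\!\big(L_{j-1}s_j+O(r^2/j^2)\big)\exp(L_{j-1}\bar z_{j-1}).$$

By the Baker–Campbell–Hausdorff formula, the product of the last two factors has logarithm

$$L_{j-1}\bar z_j+\tfrac12[L_{j-1}s_j,L_{j-1}\bar z_j]+O(r^3/j+r^2/j^2).$$

Together with (2), this gives

$$\log(U_jU_{j-1}^{-1})=B_{j-1}(s_j,\bar z_j)+O(r^3/j+r^2/j^2). \tag{3}$$

The right side is $O(r^2/j)$, so $\log U_n=O(r^2t_n)$. All four quantities have therefore moved by $O(\delta)$, which closes the induction for small $\delta$.

It follows that $B_{j-1}=B_0+O(\delta)$, and that $\log U_j-\log U_{j-1}$ equals (3) up to a relative error $O(\delta)$. The sum $\sum_{j\le n}B_0(s_j,\bar z_j)$ differs from $\int_0^{t_n}B_0(\dot{\bar z},\bar z)\,dt$ by $O(r^2)$. The integrand is periodic, with mean $\frac12r^2\Omega(L_0)$. Hence

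$$\log U_n=\tfrac12r^2t_n\,\Omega(L_0)+O(\delta r^2t_n+r^2).$$

Fix $\delta$ small compared with $|\Omega(L_0)|$. Since $\gamma_n=\exp(O(r))U_n$, the distance bound follows.

Finally, the Schur complement of $J^+_{gg}$ in $J^+$ is at least $H_z^TR^{-1}H_z\succeq cI$, while $L$ and $J_{gg}^{-1}$ are bounded. Thus $J^+\succeq cI$ and $\|P_n\|\le C$. ∎

**Example 1 (SLAM).** Theorem 1 applies to the filter of [1, 4] for a parked robot that measures the relative position of one or more landmarks, in 2D or 3D. Exceptional priors do exist. If the robot's pose is uncorrelated with the relative landmark positions, then $L=0$ and that filter never moves the pose.

## 3 Application to Multi-Robot Localization

Let $\mathcal X=G^m$ with $m\ge2$, and $\phi_\alpha(x)=(\alpha x^1,\dots,\alpha x^m)$. Each robot is, for the whole run, either

- *active*: $x_n^i=x^i_{n-1}u_n^i\exp(w_n^i)$, where $u_n^i$ is the odometry reading; or
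- *parked*: $x^i_n=x^i_{n-1}$, with no process noise.

The filter uses the correct model for each robot. Odometry noise that vanishes at rest is also the model of the experiments in [1].

We fix an invariant $h$ that has regular states. In the plane, the two robots on each edge of a connected graph may measure each other's position. A state is then regular when neighbors have distinct positions. In 3D they may measure relative poses.

We use the right-invariant frame $\dot x^i(x^i)^{-1}$. In it $F=I$ and $X_\xi=M\xi$, where from now on $M=(I;\dots;I)$. The multi-robot filter of [1, Section 3.3] is, up to constant signs, the *invariant design*

$$\psi(x,e)^i=\exp(e^i)x^i,\qquad T=I .$$

### 3.1 Consistency under Bounded Errors

A *scenario* consists of a nonempty set of parked robots, matrices $\bar P,Q,R\succ0$, and a compact set $\mathcal K$ of regular states. Given an additional frame uncertainty $\Sigma\succeq0$, the filter starts from $P_0=\bar P+M\Sigma M^T$.

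Let $\xi_n^i=\log\big(x_n^i(\hat x_n^i)^{-1}\big)$. A run is *admissible* if its sensor errors are admissible, $\|\xi_0\|_{P_0}\le\sigma$, and the true state stays in $\mathcal K$. Like [1], we monitor the normalized estimation error squared (NEES) of the poses:

$$\mathcal E_n=\sigma^{-2}\max_i\|\xi_n^i\|^2_{P_n^{ii}} .$$

We set $\mathcal E_n=\infty$ if the filter or the logarithm is undefined.

**Definition 4.** A design is *consistent over the horizon $N(\sigma)$* if every scenario has a constant $\kappa$ with the following property. For each $\Sigma$ and all sufficiently small $\sigma$, every admissible run satisfies $\mathcal E_n\le\kappa$ for $n\le N(\sigma)$.

The constant $\kappa$ may not depend on $\Sigma$. In other words, declaring more ignorance about the global frame must not make the filter arbitrarily overconfident.

### 3.2 Two-Stage Form of the Filter

Label a parked robot as 1, and use the adapted coordinates $(g,b,a)$. Here $g=\xi^1$, and $b$ and $a$ collect the differences $\xi^i-\xi^1$ for the other parked robots and for the active robots, respectively. Either block may be empty. Put $\theta=(g,b)$. Then $H_\theta=(0\;\;H_b)$, and the process noise enters only $a$, with some covariance $Q_a\succ0$.

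Write $P^{-1}$ as the quadratic form

$$\theta^T\Lambda\theta+\|a-V\theta\|_S^2 . \tag{4}$$

Thus $\Lambda^{-1}$ is the marginal covariance of $\theta$. Set

$$S^-=S+Q_a,\quad \tilde R=R+H_aS^-H_a^T,\quad K=S^-H_a^T\tilde R^{-1},\quad \Phi=I-KH_a,\quad D=H_\theta+H_aV .$$

**Proposition 2** (two-stage filter [16]). *A propagation followed by an update gives*

$$S^+=\Phi S^-,\qquad V^+=V-KD,\qquad \Lambda^+=\Lambda+D^T\tilde R^{-1}D, \tag{5}$$

$$\Lambda^+e^\theta=D^T\tilde R^{-1}\nu,\qquad e^a=K\nu+V^+e^\theta. \tag{6}$$

*On a compact set of regular estimates, $cI\preceq S^+\preceq CI$. Over $j$ consecutive steps with $T=I$, starting from a bounded and uniformly positive $S$, the product of the matrices $\Phi$ has norm at most $C\rho^j$, with $\rho<1$.*

*Proof.* In the filter's linear Gaussian model, $\nu=D\theta+H_a(a-V\theta)+v$, and $a-V\theta$ is independent of $\theta$. Conditioning $\theta$ on $\nu$, and then $a$ on $(\theta,\nu)$, gives (5) and (6).

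With $W=H_a^TR^{-1}H_a$ we have $(Q_a^{-1}+W)^{-1}\preceq S^+\preceq W^{-1}$. Also $\Phi=S^+(S^-)^{-1}$ and $S^-\succeq(1+c)S$. Hence $\|\Phi a\|_{S^+}\le\|a\|_{S^-}\le\rho\|a\|_S$. ∎

### 3.3 Consistency of the Invariant Design

**Theorem 2.** *Every scenario has constants $c,C$ such that, for each $\Sigma$ and all small $\sigma$, every admissible run of the invariant design satisfies*

$$\mathcal E_n\le C\big(1+\sigma\log(n+1)\big)^2\qquad\text{for }n\le e^{c/\sigma^2}.$$

*If $G$ is commutative, then $\mathcal E_n\le C$ for all $n$.*

*Proof.* **Reported covariance.** Since $F=T=I$ and $HM=0$, the term $M\Sigma M^T$ is carried along unchanged and does not affect the gains. We therefore compute $\Lambda,V,S$ with $\Sigma=0$. In that case $M^TP_n^{-1}M$ is non-increasing, and $P_n\succeq M(M^TP_n^{-1}M)^{-1}M^T$. Restoring $\Sigma$, we get

$$P_n^{ii}\succeq\Sigma+cI. \tag{7}$$

**Nonlinear errors.** Let $E^i=x^i(\hat x^i)^{-1}$ and $z^i=\log((E^1)^{-1}E^i)$, and split $z=(b,a)$ as above. Let $\gamma_n=\hat x_0^1(\hat x_n^1)^{-1}$, so that

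$$E_n^i=\exp(\xi_0^1)\,\gamma_n\exp(z_n^i). \tag{8}$$

The differences $\xi_0^i-\xi_0^1$ receive no variance from $\Sigma$. Hence $|z_0|\le C\sigma$ for small $\sigma$, with $C$ independent of $\Sigma$.

Assume inductively that $|z_j|\le\bar C\sigma$ and $|\log\gamma_j|\le\delta$ for $j<n$. For small $\delta$ and $\sigma$, the linearization points up to time $n$ then lie in a fixed compact set of regular states. Until $\bar C$ is chosen, the constants $c,C$ are independent of it, whereas terms $O(\cdot)$ that involve $\sigma$ may depend on it.

**Gains.** By (5), $V_g^+=\Phi V_g$ and $V_b^+=\Phi V_b-KH_b$. So $V_g$ and $D_g$ are $O(\rho^n)$, $V_b$ is bounded, and $D_b=H_b+H_aV_b$ is uniformly injective. Consequently $\Lambda_{gg}$ and $\Lambda_{gb}$ have increments $O(\rho^n)$, and $cnI\preceq\Lambda_{bb}\preceq CnI$.

Since $\Lambda_n\succeq\Lambda_0$, the matrix $L_n=-\Lambda_{gg}^{-1}\Lambda_{gb}$ is bounded, with increments $O(\rho^n)$. The Schur complement $\Xi_n=\Lambda_{bb}+\Lambda_{bg}L_n$ is at least $\max(c,cn-C)I\succeq c'nI$. As $\nu_n=O(\sigma)$, (6) gives

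$$e^b_n=O(\sigma/n),\qquad e^g_n=L_ne^b_n+O(\sigma\rho^n),\qquad e_n^a=O(\sigma). \tag{9}$$

**Relative errors.** Propagation multiplies each active $E^i$ on the right by $\exp(\operatorname{Ad}_{\hat x^{i,-}}w^i)$. It thus changes $a_{n-1}$ into $a_{n-1}+\omega_n$, with $|\omega_n|\le C\sigma$. By invariance of $h$,

$$\nu_n=H_bb_{n-1}+H_a(a_{n-1}+\omega_n)+v_n',\qquad |v_n'|\le C\sigma+O(\sigma^2).$$

The correction changes $\exp z^i$ into $\exp(e^1)\exp(z^i)\exp(-e^i)$. By (9),

$$b_n=b_{n-1}-e_n^b+O(\sigma^2/n),\qquad a_n=a_{n-1}+\omega_n-e_n^a+O(\sigma^2). \tag{10}$$

Define $\theta_n=(-\sum_{j\le n}e_j^g,\;b_n)$ and $\tilde a_n=a_n-V_n\theta_n$. Substituting (5) and (6) yields

$$\tilde a_n=\Phi(\tilde a_{n-1}+\omega_n)-Kv'_n+O(\sigma^2),$$

$$\Lambda_n\theta_n=\Lambda_{n-1}\theta_{n-1}-D^T\tilde R^{-1}\big(H_a(\tilde a_{n-1}+\omega_n)+v_n'\big)+O(\sigma^2).$$

Hence $|\tilde a_n|$ and $|\Lambda_n\theta_n|/n$ are at most $C\sigma+O(\sigma^2)$. The same bound holds for $b_n=\Xi_n^{-1}(L_n^T\;\;I)\Lambda_n\theta_n$. It also holds for $a_n=\tilde a_n+V_n\theta_n$, because $V_g=O(\rho^n)$ and $|\theta_n|\le C|\Lambda_n\theta_n|$. Thus $|z_n|\le C\sigma+O(\sigma^2)$, and we may take $\bar C=2C$.

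**Frame.** Put $U_n=\gamma_n\exp(-L_nb_n)$. By (9) and (10),

$$U_{n-1}^{-1}U_n=\exp(L_{n-1}b_{n-1})\exp(-e_n^g)\exp(-L_nb_n)=\exp O(\sigma\rho^n+\sigma^2/n).$$

Summing in a left-invariant distance gives $|\log\gamma_n|\le C(\sigma+\sigma^2\log(n+1))$. This is below $\delta$ for $n\le e^{c/\sigma^2}$, which closes the induction.

By (8), $\xi_n^i=\xi_0^1+O(\sigma+\sigma^2\log(n+1))$. Since $\|\xi_0^1\|_{\Sigma+\bar P^{11}}\le\sigma$, the bound follows from (7). If $G$ is commutative, the terms $O(\sigma^2/n)$ vanish and the induction holds for all $n$. ∎

### 3.4 Designs That Are Not Strongly Compatible

One might hope to escape Theorem 1 by giving up strong compatibility. The filter then fails much sooner.

**Theorem 3.** *If a design is not strongly compatible, there is a scenario with exactly one parked robot and the following property. For every $\kappa$ there are $\Sigma$ and $C$ such that, for all small $\sigma$, some admissible run has $\mathcal E_n>\kappa$ at a time $n\le C/\sigma^2$. If the design comes from an error that satisfies [1, Assumption 1], one can take $n\le C/\sigma$.*

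*Proof.* **Scenario.** Write $T(x,e)^{-1}=I+\Gamma(x)[e]+O(|e|^2)$. By hypothesis, $\Gamma(x)[\bar e]M\ne0$ for some regular $x$ and some $\bar e$. By linearity we may assume that $\bar e$ moves a single robot. Park a different robot, label it 1, and let all the others be active.

In the coordinates $(g,a)$ we have $\bar e=(0,\bar a)$. Abbreviate $\Gamma=\Gamma(x)[\bar e]$. There are two cases:

- **(I)** $\Gamma_{gg}\ne0$ at some regular $x^\star$.
- **(II)** $\Gamma_{gg}=0$ at all regular states, and $\Gamma_{ag}\neq0$ at some regular $x^\star$.

Under [1, Assumption 1], $T$ preserves the image of $M$. Then $\Gamma_{ag}=0$ and we are in case (I).

Let $\mathcal K$ be a small compact neighborhood of $x^\star$, and let $\bar P,Q,R$ be identity matrices in these coordinates. Start from $\hat x_0=x^\star$. Then $V_0=0$ and $\Lambda_0=(I+\Sigma)^{-1}$, and $\Lambda^{-1}$ is at all times the reported covariance of robot 1.

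The true state stays at $\phi_{\exp(\sigma\xi)}(x^\star)$, where $\xi^T\Lambda_0\xi=1$. The odometry readings are $u^i=\exp(-w^i)$. The data do not depend on $\xi$, which we choose last.

**One cycle.** Let $\epsilon=c_0\sigma$. A cycle starts with the estimate on the orbit of $x^\star$ and lasts $p+1$ steps:

1. In the first step, $w=0$ and $v$ is chosen so that $e^a=\epsilon\bar a$.
2. In the second, $v=0$ and $w$ is chosen so that the predicted estimate is back on the orbit.
3. In the remaining steps there are no errors.

Only the first step has a nonzero innovation. Fix $\mu\in(0,1]$, and suppose the cycle starts near $x^\star$ with

$$\|V\|\le\mu\epsilon,\qquad\|\Lambda\|\le1,\qquad \mu\|\Lambda^{-1}\|\le1. \tag{11}$$

The constants in this analysis of a cycle do not depend on $\Sigma$, $\mu$ or $p$.

By (6) and (11), $e^g=O(\epsilon|\nu|)$ and $e^a=K\nu+O(\epsilon^2|\nu|)$, and $K$ is uniformly onto. So the required $v$ is $O(\epsilon)$, and $e=\epsilon\bar e+O(\epsilon^2)$. The estimate of robot 1 moves by $O(\epsilon^2)$, and the required $w$ is $O(\epsilon)$. The errors are admissible for small $c_0$.

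The transport substitutes $T^{-1}=I+\epsilon\Gamma+O(\epsilon^2)$ in the form (4). The result is

$$(Yg+Z\tilde a)^T\Lambda^+(Yg+Z\tilde a)+\|\tilde a\|_{S_1}^2,\qquad \tilde a=a-V_1g,$$

where

$$Y=I+\epsilon\Gamma_{gg}+O(\epsilon^2),\quad Z=O(\epsilon),\quad V_1=V^+-\epsilon\Gamma_{ag}+O(\epsilon^2),\quad S_1=S^++O(\epsilon).$$

Completing the square in $\tilde a$ gives new parameters $S'=S^++O(\epsilon)$ and

$$\Lambda'^{-1}=Y^{-1}\big((\Lambda^+)^{-1}+ZS_1Z^T\big)Y^{-T}, \tag{12}$$

$$\Lambda'=\Lambda^++\epsilon(\Gamma_{gg}^T\Lambda^++\Lambda^+\Gamma_{gg})+O(\epsilon^2\|\Lambda^+\|), \tag{13}$$

$$V'=-\epsilon\Gamma_{ag}+O\big(\epsilon(\mu+\|\Lambda\|+\epsilon)\big). \tag{14}$$

By Proposition 2, the next $p$ steps reduce $V$ to $O(\rho^p\epsilon)$. We choose $p=p(\mu)$ so that the first condition in (11) is restored. By (5), the updates of the cycle add to $\Lambda$ positive semidefinite terms of total size $O(\epsilon^2)$. The term added in the second step is at least $cV'^TV'$.

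**Case (I).** Let $\Gamma_{gg}$ be evaluated at $x^\star$, and put $\Lambda(t)=e^{t\Gamma_{gg}^T}\Lambda_0e^{t\Gamma_{gg}}$. There are $t>0$, $\xi$ and $\Lambda_0\succ0$ such that $\xi^T\Lambda(t)\xi>\kappa\,\xi^T\Lambda_0\xi$:

- If $\Gamma_{gg}$ is scalar, change the sign of $\bar e$ if needed and take $t$ large.
- Otherwise, $e^{t\Gamma_{gg}}\xi$ is not parallel to $\xi$ for some $t$ and $\xi$. Take $\Lambda_0$ close to the orthogonal projector onto $\xi^\perp$.

Rescale $\Lambda_0$ so that $\|\Lambda(\cdot)\|\le\frac12$ on $[0,t]$. This defines $\Sigma=\Lambda_0^{-1}-I\succeq0$. Normalize $\xi$, and choose $\mu$ so that $\mu\|\Lambda(\cdot)^{-1}\|\le\frac12$ on $[0,t]$.

Run $\lfloor t/\epsilon\rfloor$ cycles. The estimate stays within $O(\epsilon)$ of $x^\star$. By (13), $\Lambda$ follows an Euler scheme for $\Lambda(\cdot)$ with local error $O(\epsilon^2)$. So (11) persists, and $\Lambda$ ends at $\Lambda(t)+O(\epsilon)$.

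The two true states given by $\pm\xi$ produce errors $\xi_n^1$ that differ by $2\sigma\xi+O(\sigma^2)$. For one of them, $\mathcal E_n\ge\xi^T\Lambda(t)\xi-o(1)>\kappa$.

**Case (II).** Fix a small $\delta>0$, independent of $\kappa$. Take $\lambda\ge1/\delta$, $\Lambda_0=I/\lambda$ and $\mu=1/(2\lambda)$. While $\|\Lambda\|\le\delta$, (14) gives $\|V'\|\ge c\epsilon$. By (13), each cycle then increases $\operatorname{tr}\Lambda$ by at least $(c-C\delta)\epsilon^2$. So $\|\Lambda\|>\delta$ after at most $C\delta/\epsilon^2$ cycles.

During these cycles the estimate moves by $O(\delta)$. By (12), $\|\Lambda^{-1}\|$ grows by a factor at most $e^{C\delta}\le2$. Thus (11) persists.

Let $\ell$ be a top unit eigenvector of the final $\Lambda$, and take $\xi=\pm\sqrt\lambda\,\ell$. For small $\sigma$, the two errors $\xi_n^1$ differ by $2\sigma\sqrt\lambda\,(\ell+O(\delta))$. One of them has $|\ell^T\xi_n^1|\ge\sigma\sqrt\lambda/2$, and so $\mathcal E_n\ge\delta\lambda/4$. This exceeds $\kappa$ for large $\lambda$. ∎

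**Example 2 (changes of coordinates).** If $G$ has a noncommutative Lie algebra, a difference of coordinates is never strongly compatible. Otherwise the generators would be constant in a chart, and would commute. Take for instance coordinates on the pose of robot 1 and on the relative poses. This error satisfies [1, Assumption 1], yet it fails within $O(1/\sigma)$ steps.

**Example 3 (covariance reset).** Adding the reset of [10] to the invariant design gives $T^i=I+\frac12\operatorname{ad}_{e^i}+O(|e|^2)$. For rigid motions this is not strongly compatible, so it fails within $O(1/\sigma^2)$ steps.

### 3.5 Consequences in Terms of Horizon

**Theorem 4.** *Let $G$ satisfy Assumption A, for instance $G=SE(2)$ or $SE(3)$. A design that is consistent over the horizon $N(\sigma)$, in the sense of Definition 4, exists if and only if*

$$\log N(\sigma)=O(1/\sigma)\qquad\text{as }\sigma\to0 .$$

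*In that case the invariant design is consistent over this horizon.*

*Proof.* Sufficiency is Theorem 2. Conversely, suppose that $\sigma\log N(\sigma)\to\infty$ along a sequence $\sigma\to0$. For every $C$ we eventually have $N(\sigma)\ge C/\sigma^2$ along it. Theorem 3 therefore excludes the designs that are not strongly compatible.

For the other designs, park all the robots. Assumption A implies $d\ge3$, so $\dim\mathcal X\ge d+2$ and Theorem 1 applies. At $n=\lfloor\min(N(\sigma),e^{c/\sigma^2})\rfloor$ it gives $\sqrt{\mathcal E_n}\ge c\sigma\log n-C\to\infty$. ∎

## 4 Illustration on Two Parked Robots

Take two parked robots, the invariant design, and $P_0=\operatorname{diag}(\Pi,\Pi)$ with $\Pi\succ0$. Since $M^TP_n^{-1}=M^TP_0^{-1}$, the constraint (1) reads $e^1+e^2=0$. The filter always corrects the two robots in opposite directions.

Now give robot 1 the corrections $\xi,\xi',-\xi,-\xi'$ in turn, each of size $r$. Both poses are multiplied by $\exp([\xi',\xi]+O(r^3))$, because the bracket is unchanged when both signs are reversed. Opposite corrections have produced a common displacement. There is no limit to its accumulation.

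**Proposition 3.** *In this setting let $G=SE(3)$, and let $\hat x_0=x^\star$ be the true state, assumed regular. For every $\alpha\in SE(3)$ and every $\sigma>0$, a finite sequence of admissible measurement errors takes the estimate exactly to $\phi_\alpha(x^\star)$. With exact measurements it then stays there forever. Throughout, $P_n\preceq P_0$.*

*Proof.* The brackets of the vectors $(\xi,-\xi)$ span the diagonal of $\mathfrak g\oplus\mathfrak g$, since $[\mathfrak g,\mathfrak g]=\mathfrak g$ for $SE(3)$. The corresponding right-invariant vector fields and their brackets therefore span every tangent space.

The Chow–Rashevskii theorem [14] states that, under this condition, any two points of a connected manifold are joined by finitely many integral arcs of these fields. Apply it to the component containing $x^\star$ of the open set

$$\{x\text{ regular}:\ \|h(x)-h(x^\star)\|_R<\sigma/2\}.$$

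This component contains the whole orbit of $x^\star$. We obtain a path from $x^\star$ to $\phi_\alpha(x^\star)$ made of arcs $s\mapsto\psi(x,s(\xi,-\xi))$.

On this compact path, $\|P_n^{-1}\|\le Cn$. By Proposition 1, a correction of length at most $c/n$ along an arc needs only $\|\nu_n\|_R\le\sigma/2$, where the constants may now depend on the path and on $\sigma$. The measurement error is then admissible. Since $\sum1/n$ diverges, each arc is completed in finitely many steps.

At the endpoint, exact measurements give zero innovation. Finally, $P_n\preceq P_0$ because $T=I$ and there is no process noise. ∎

## 5 Conclusion

For robot teams with a parked member and bounded sensor errors, the invariant error of [1] has the longest consistency horizon that any design can have. The property it needs is constancy of the matrix $M$, and constancy of its image is not enough. That same property exposes the filter to a drift of order $\sigma^2\log n$, so the unlimited horizon of the linear case cannot be recovered. The drift is very slow, and the practical message is the gap between the exponential and the polynomial horizons.

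The lower bounds are worst-case and make no claim about white noise. For designs that are not strongly compatible, they use the uniformity in $\Sigma$ required by Definition 4. They do not cover filters with extra states, or whose retraction or transport depends on the past, on the covariance, or on which robots are parked. The upper bound is proved for teams of poses, and its extension to point landmarks is left open.
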